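# Limits of ellipsoidal rounding: lower bounds for deterministic projection methods in relative scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of a known norm over an affine subspace of $R^n$ with relative accuracy $\delta\in(0,1]$. The subspace is accessible only through projections in Euclidean metrics chosen by the method, and only these projections are counted. Nesterov's rounding technique needs one metric and, up to logarithmic factors, $\sqrt n/\delta$ projections. We prove that for deterministic methods no choice of the ellipsoid removes the factor $\sqrt n$. More generally, for all $n$, $r$ and $\delta$ there is a sign-invariant polyhedral norm for which any deterministic method using at most $r$ adaptively chosen metrics needs

$$\Omega\left(\min\left\{\frac nr,\ \Big[n\big((1+1/\delta)^{1/r}-1\big)\Big]^{1/2}\right\}\right)$$

projections. For fixed $r$ this is $\Omega(\min\{n,\sqrt n\,\delta^{-1/(2r)}\})$. For deterministic methods with one metric, and maxima of $m\ge n$ absolute values of linear functions, we find the worst-case number of projections up to a factor $O(\ln n)$. It is $\min\{n,\ (n/\delta)^{1/2},\ (n\ln(2m/n)/\delta^2)^{1/3}\}$.

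**Keywords:** Convex optimization, lower complexity bounds, relative accuracy, ellipsoidal rounding, preconditioning, resisting oracle.

## 1 Introduction

**Motivation.** Let $f$ be a norm on $R^n$, and let $L$ be an affine subspace with $0\notin L$. We consider the problem

$$\text{find } \hat x\in L \ \text{ such that } \ f(\hat x)\le(1+\delta)f^*,\qquad f^*=\min_{x\in L}f(x). \tag{1.1}$$

Nesterov [15, 16] solves such problems in two stages. The first stage computes a metric $\|\cdot\|_G$ approximating $f$ within a factor $O(\sqrt n)$, which exists by John's theorem [8]. The second runs a fast gradient method in this metric on a smoothed version of $f$. For

$$f(x)=\max_{1\le i\le m}|\langle a_i,x\rangle| \tag{1.2}$$

this takes $O(\frac{\sqrt{n\ln m}}{\delta}\ln n)$ iterations [15]. The scheme is written there for a hyperplane, but it works for any $L$, which it uses only through projections in the metric $G$. With quadratic smoothing [14] it works for any norm, and the factor $\sqrt{\ln m}$ disappears.

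The radius $\sqrt n$ in John's theorem is sharp. It does not follow that $\sqrt n$ iterations are necessary, and several later results point the other way. For Chebyshev approximation, about $n^{1/3}\delta^{-2/3}$ least-squares problems suffice if the metric may change at each step (see [3], [5], [7]). After rounding, (1.2) leads to a game between a ball and a simplex, to be solved with accuracy $\epsilon\approx\delta/\sqrt n$. Karmarkar, O'Carroll and Sidford [9] solve these games with about $\epsilon^{-2/3}$ matrix-vector products, which gives $n^{1/3}$ again. For packing problems, the second application in [15], the number of products is now known to be $1/\delta$ up to logarithmic factors [4].

The available lower bounds do not decide whether a similar gain is possible for every norm. Those of Nemirovsky [13] and of Ouyang and Xu [17] refer to a prescribed Euclidean structure, so they do not exclude a better preconditioner. Those of Kornowski and Shamir [11] for matrix games have order $\epsilon^{-2/3}$, which corresponds only to $n^{1/3}$ (see [19] for randomized methods).

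We allow a method to project onto $L$ in any metrics it likes, at most $r$ of them in total. The metrics may depend on $f$ and on all earlier answers, and they may be reused in any order. The two counts reflect different costs: a new metric requires a matrix factorization, while one more projection in an old metric requires only a back substitution. Our hard objectives are

$$f_s(x)=\max_i\sum_{j\in B_i}|x^{(j)}|, \tag{1.3}$$

where $B_1,B_2,\dots$ are consecutive blocks of $s$ indices (the last may be shorter). These norms belong to the sign-invariant class of [15, Section 2.3]. For them, (1.1) is a linear program with $O(n)$ variables and constraints, although the form (1.2) would need exponentially many terms in $s$.

For a suitable $s=s(n,r,\delta)$, our main theorem gives the following lower bounds for deterministic methods.

| Number of metrics | Order of the lower bound |
|---|---|
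| $r=1$ | $\min\{n,\ \sqrt{n/\delta}\}$ |
| $r\le\ln(1+1/\delta)$ | $\min\{n/r,\ \sqrt n\,\delta^{-1/(2r)}\}$ |
| $r\ge\ln(1+1/\delta)$ | $\min\{n/r,\ [\,n\ln(1+1/\delta)/r\,]^{1/2}\}$ |
| unrestricted | $\min\{\sqrt n,\ [\,n\ln(1+1/\delta)\,]^{1/3}\}$ |

Thus, the factor $\sqrt n$ is needed already for $\delta=1$, and recomputing the ellipsoid a bounded number of times does not remove it. A method that handles all these norms with $O(n^{1/3})$ projections must use $\Omega(n^{1/3})$ different metrics.

For one metric we obtain nearly matching upper bounds. On the class (1.2), the quantity $\sqrt{n\ln m}/\delta$ of [15] can be replaced by its power $2/3$, by $\sqrt{n/\delta}$, or by $n$. Up to a factor $O(\ln n)$, no deterministic one-metric method does better. If the metric has to be John's, then the worst-case order over all norms is exactly $\min\{n,\sqrt n/\delta\}$.

All these bounds count oracle calls, not arithmetic operations. We do not treat randomized methods, and we prove sharpness only for $r=1$. The constants are not optimized.

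**Contents.** Section 2 develops a resisting oracle in the spirit of [13]. It stores a primal and a dual witness instead of a hard matrix, and this allows the metric to vary. Section 3 proves the bound for $r$ metrics and transfers the case $r=1$ to matrix-vector products with a single linear constraint. Section 4 contains the lower and upper bounds for one metric.

**Notation.** We assume $n\ge2$, and write $|x|$ for the standard Euclidean norm. A matrix $G\succ0$ defines the *metric* $\|x\|_G=\langle Gx,x\rangle^{1/2}$ and its dual $\|w\|_G^*=\langle w,G^{-1}w\rangle^{1/2}$. The corresponding projection is

$$\pi_G(q)=\arg\min_{y\in L}\|y-q\|_G .$$

The norm dual to $f$ is $f_*$. For $f=f_s$ we have $f_*(w)=\sum_i\max_{j\in B_i}|w^{(j)}|$. For an index set $J$, the subspace of vectors supported on $J$ is $R^J$. The support function of a compact convex set $Z$ is $\xi_Z$.

## 2 A resisting oracle for projections

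### 2.1 Methods and witnesses

By a *method* we mean a deterministic procedure that knows $f$ and $\delta$, and learns about $L$ only from calls $(G,q)\mapsto\pi_G(q)$. Its other computations are unrestricted. It has *type $(T,r)$* if it always makes at most $T$ calls, with at most $r$ distinct matrices $G$. It has *accuracy $\delta$* if it solves (1.1) for every affine subspace $L$ not containing the origin.

A *state* consists of two linear subspaces $U,V$ and three vectors $y_0,x,w$ such that

$$U\perp V,\qquad x-y_0\perp V,\qquad w\perp U. \tag{2.1}$$

Its *gap* is $g=\langle w,y_0-x\rangle$. An affine subspace $L$ is *compatible* with the state if

$$y_0+U\subseteq L\subseteq y_0+V^\perp .$$

Our oracles keep $y_0$ fixed, only enlarge $U$ and $V$, and give answers that are correct for all compatible subspaces. They also keep $\langle w,y_0\rangle>0$. Hence $0\notin y_0+U$, and the method always sees the answers of an admissible problem.

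The witness $x$ is a good point that may still belong to $L$. The witness $w$ shows that all points known to belong to $L$ are bad.

**Lemma 1** *Suppose that a method of accuracy $\delta$ stops, and that its calls were answered correctly for all subspaces compatible with a state. If $\dim U,\dim V\le T$ and $2T+2\le n$, then*

$$\langle w,y_0\rangle\le(1+\delta)f(x)f_*(w). \tag{2.2}$$

**Proof:**
Assume that (2.2) fails. Then $\langle w,y_0\rangle>0$, so $L_0=y_0+U$ does not contain the origin. Since $\dim V^\perp>T+1$, an arbitrarily small shift along $V^\perp$ moves $x$ outside the linear span of $L_0$. After such a shift, (2.2) still fails, and the affine hull $L_1$ of $L_0$ and $x$ does not contain the origin.

Both $L_0$ and $L_1$ are compatible, so the method returns the same point $\hat x$ for them. As $\hat x\in L_0$, we have

$$f(\hat x)f_*(w)\ge\langle w,\hat x\rangle=\langle w,y_0\rangle>(1+\delta)f(x)f_*(w).$$

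Since $x\in L_1$, the point $\hat x$ does not solve the problem for $L_1$. $\square$

### 2.2 Answering one call

Both witnesses can survive a call if we move them slightly. Only the product of the two step lengths matters.

**Lemma 2** *Consider a state with $\dim U,\dim V\le t$, where $2t+3\le n$. For any call $(G,q)$ there is a subspace $H$ of codimension at most $2t+3$ with the following property. If*

$$u\in H,\qquad v\in GH,\qquad\langle v,u\rangle=0,\qquad\|u\|_G\,\|v\|_G^*\ge2|g|, \tag{2.3}$$

*then there are subspaces $U_+\supseteq U$ and $V_+\supseteq V$ of dimension at most $t+1$ such that $(U_+,V_+,y_0,x+u,w+v)$ is a state with gap $g$. Moreover, $\pi_G(q)$ is the same for all subspaces compatible with this state.*

**Proof:**
Multiplying primal vectors by $G^{1/2}$ and dual vectors (that is, $w$, $v$ and the elements of $V$) by $G^{-1/2}$, we may assume that $G=I$. Write $R^n$ as an orthogonal sum $U\oplus V\oplus W$. Let $\bar q,\bar x,\bar w$ be the $W$-components of $q-y_0$, $x-y_0$ and $w$. By (2.1), $\langle\bar w,\bar x\rangle=-g$. Define

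$$H=W\cap\{\bar q,\bar x,\bar w\}^\perp .$$

For all real $\alpha,\beta$, conditions (2.3) give

$$|\alpha(\bar x+u)-\beta(\bar w+v)|^2=|\alpha\bar x+\beta\bar w|^2+4\alpha\beta g+\alpha^2|u|^2+\beta^2|v|^2\ \ge\ |\alpha\bar x+\beta\bar w|^2 .$$

Therefore the rule

$$\alpha(\bar x+u)-\beta(\bar w+v)\ \mapsto\ \langle\bar q,\alpha\bar x+\beta\bar w\rangle$$

defines a linear function of norm at most $|\bar q|$ on a subspace of $W$ of dimension at most two. Represent it by a vector in this subspace. Since $\dim W\ge3$, we can add an orthogonal component and obtain $z\in W$ with

$$|z|=|\bar q|,\qquad\langle z,\bar x+u\rangle=\langle\bar q,\bar x\rangle,\qquad\langle z,\bar w+v\rangle=-\langle\bar q,\bar w\rangle. \tag{2.4}$$

Put $U_+=U+\mathrm{span}(\bar q+z)$ and $V_+=V+\mathrm{span}(\bar q-z)$. Since $u,v\in H$, the three equations (2.4) yield the three conditions (2.1) for the new state. The gap is unchanged because $\langle w,u\rangle=\langle v,x-y_0\rangle=\langle v,u\rangle=0$.

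Finally, let $q_U$ be the $U$-component of $q-y_0$, and put $y=y_0+q_U+\frac12(\bar q+z)$. Then $y\in y_0+U_+$ and $q-y\in V_+$. Hence $y$ is the projection of $q$ onto every compatible subspace. $\square$

### 2.3 Moving the witnesses

A metric that shortens primal vectors lengthens the dual ones. By averaging, we can find room for both witnesses on coordinate sets of prescribed shapes.

**Lemma 3** *Let $J_1,\dots,J_b$ be disjoint index sets of size $\sigma$. Let $j,p,l$ be positive integers with $j\le b/4$, $p\le b-j$ and $l\le\sigma$. For any $G\succ0$ there exist*

- *a union $F$ of $j$ of these sets,*
- *a set $E$ consisting of $l$ indices from each of $p$ other sets,*
- *subspaces $S_E\subseteq R^E$ and $S_F\subseteq R^F$ with $\dim S_E\ge|E|/5$ and $\dim S_F\ge|F|/5$,*

*such that*

$$\|u\|_G\,\|v\|_G^*\ge\tfrac16|u|\,|v|,\qquad u\in S_E,\ v\in S_F. \tag{2.5}$$

**Proof:**
Let $J=\bigcup_iJ_i$, and let $\lambda$ be a median eigenvalue of the principal submatrix $G_J$. Denote by $\Pi_+$ and $\Pi_-$ the spectral projectors of $G_J$ for the eigenvalues $\ge\lambda$ and $\le\lambda$. Each has trace at least $|J|/2$. For $u,v\in R^J$,

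$$\|u\|_G^2\ge\lambda\langle\Pi_+u,u\rangle,\qquad(\|v\|_G^*)^2\ge\langle v,G_J^{-1}v\rangle\ge\lambda^{-1}\langle\Pi_-v,v\rangle. \tag{2.6}$$

Here the middle inequality follows by restricting the maximum in the definition of the dual norm to $R^J$.

Choose $F$ so that the diagonal entries of $\Pi_-$ on $F$ have mean at least $\frac12$. The diagonal entries of $\Pi_+$ on $J\setminus F$ have sum at least

$$\tfrac12|J|-|F|\ge\tfrac13|J\setminus F|.$$

A uniformly random set $E$ of the required shape contains all indices of $J\setminus F$ with equal probability. Thus, for some $E$, the diagonal entries of $\Pi_+$ on $E$ have mean at least $\frac13$.

Each of the submatrices $(\Pi_+)_E$ and $(\Pi_-)_F$ has eigenvalues in $[0,1]$, with mean at least $\frac13$. So at least one fifth of its eigenvalues are $\ge\frac16$. Let the corresponding eigenvectors span $S_E$ and $S_F$. Then (2.5) follows from (2.6). $\square$

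We also need to make many long steps without leaving a cube. For this we freeze the large coordinates, as is customary in discrepancy theory (see [1], [12]).

**Lemma 4** *Let $N\ge100$. Suppose that subspaces $H_1,\dots,H_k\subseteq R^N$ of dimension at least $N/10$ are presented one at a time, possibly depending on our earlier choices. Then we can choose $d_i\in H_i$ so that*

$$|d_i|^2\ge\frac N{2000k},\qquad\|d_1+\dots+d_i\|_\infty\le1,\qquad i=1,\dots,k.$$

**Proof:**
Put $\gamma=1/(10\sqrt k)$. Assume by induction that $z=d_1+\dots+d_{i-1}$ satisfies $\|z\|_\infty\le1$ and $|z|^2\le(i-1)\gamma^2N$. Then $|z|^2\le N/100$, so at most $N/25$ entries of $z$ exceed $\frac12$ in absolute value.

Let $H'$ consist of the vectors in $H_i$ that vanish at these entries and are orthogonal to $z$. Then

$$\dim H'\ge\tfrac N{10}-\tfrac N{25}-1\ge\tfrac N{20}.$$

Take for $d_i$ a vertex of $H'\cap[-\gamma,\gamma]^N$. At least $\dim H'$ of its entries equal $\pm\gamma$, so $|d_i|^2\ge\gamma^2N/20$. Also, $\|z+d_i\|_\infty\le1$ and $|z+d_i|^2=|z|^2+|d_i|^2\le i\gamma^2N$. $\square$

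## 3 Methods with several metrics

In this section $f=f_s$. Once a method has learned where the witnesses move, it can rescale those coordinates. So, for each new metric, the oracle turns to blocks that it has not used before. Opening a block increases $f_*(w)$. We compensate for this by an exactly equal increase of $\langle w,x\rangle$, using the next lemma.

**Lemma 5** *Consider a state with $\dim U,\dim V<T$, and a set $I$ of $2T$ indices. There are $a,h\in R^I$ such that*

$$\|a\|_1=\|h\|_\infty=\langle h,a\rangle=1,\qquad a\perp V,\qquad h\perp U,\qquad\langle h,y_0\rangle=0.$$

**Proof:**
We use the theorem of Krein, Krasnoselskii and Milman [10, Lemma IV.2.3]: if $X$ and $Y$ are subspaces of a finite-dimensional normed space and $\dim X>\dim Y$, then some unit vector of $X$ is at distance one from $Y$.

Equip $R^I$ with the $l_1$-norm. Let $X=R^I\cap V^\perp$, and let $Y$ be the coordinate projection of $U+\mathrm{span}(y_0)$ onto $R^I$. Then $\dim X>T\ge\dim Y$, and the theorem gives $a$. The Hahn–Banach theorem gives $h\perp Y$ with $\|h\|_\infty=\langle h,a\rangle=1$. $\square$

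Suppose that $I$ lies in a block on which both $x$ and $w$ vanish. To *place an anchor of weight $\omega>0$* on $I$ means to replace $x$ by $x+a$, and $w$ by $w+\omega h$. This preserves (2.1), the value $\langle w,y_0\rangle$, and the inequality $f(x)\le1$. It increases $f_*(w)$ by $\omega$ and decreases the gap by $\omega$.

Fix positive integers $T,r,p,s$ such that

$$r\le T,\qquad p\text{ divides }s,\qquad s\ge100T,\qquad n\ge6rps, \tag{3.1}$$

and put

$$k=\lceil T/r\rceil,\qquad\theta=1+10^5\,\frac kp .$$

Divide the calls made with one matrix $G$ into consecutive *epochs* of $k$ calls, the last of which may be shorter. Epochs of different matrices may overlap in time. Initially, all blocks of length $s$ are *free*. The oracle acts as follows.

> **On a call $(G,q)$:**  (3.2)
>
> **1. If $G$ is new,** apply Lemma 3 to the free blocks, with $j=1$, the given $p$, and $l=s/p$. Assign the resulting $E,F,S_E,S_F$ to $G$. The $p+1$ blocks involved cease to be free. Choose $I\subset F$ with $|I|=2T$, and place on it an anchor of weight $\omega_G=(1-\frac1\theta)g$.
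>
> **2. If the call opens a later epoch of $G$,** place an anchor of weight $\frac34g$ in a free block. This block ceases to be free.
>
> **3.** Let the call belong to the $i$th epoch of $G$, and let $E,F,I,S_E,S_F$ be the objects chosen for $G$ in Step 1. Take $H$ from Lemma 2. By Lemma 4, choose
> $$d\in S_E\cap H,\qquad d'\in S_F\cap GH\cap R^{F\setminus I}.$$
>
> **4.** Update the state and answer the call by Lemma 2, with
> $$u=2^{-i}\,\frac ps\,d,\qquad v=2^{-i}\omega_G\,d'.$$

In Step 3, each epoch has its own two runs of Lemma 4, one in $R^E$ and one in $R^F$, both with $N=s$.

At the first call we start Step 1 from $x=w=0$, $U=V=\{0\}$ and the formal value $g=1$. For this first anchor we take $a=h$ equal to a coordinate vector in $R^I$, and we define $y_0=a/\omega_G$. This produces a state with $\langle w,y_0\rangle=1$ and gap $1/\theta$.

**Lemma 6** *Under conditions (3.1), if a method of type $(T,r)$ has accuracy $\delta$ for $f_s$, then*

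$$1+\frac1\delta\le\min\{4^{r-1}\theta^r,\ \theta^{2r}\}. \tag{3.3}$$

**Proof:**
We first check that all steps of (3.2) can be carried out. If $G$ is used $T_G$ times, it has at most $(T_G-1)/k$ epochs after the first. Thus Step 2 is executed at most $(T-1)/k<r$ times, and there are at most $2r-1$ epochs in all. When an epoch opens, the number of free blocks is at least

$$6rp-(2r-2)(p+1)\ge6p.$$

This is enough for Lemma 3. Note that $x$ and $w$ vanish on the free blocks.

Before any call, $\dim U$ and $\dim V$ are at most $T-1$. So Lemma 5 applies, and the codimension of $H$ is at most $3T$. Both subspaces in Step 3 therefore have dimension at least $s/5-5T\ge s/10$, as Lemma 4 requires.

Next we verify (2.3). The supports of $u$ and $v$ are disjoint. Let $g_G$ be the gap just after Step 1 for the matrix $G$. Then

$$\omega_G=(\theta-1)g_G=10^5\,\frac kp\,g_G .$$

The gap is positive, never increases, and is divided by four in Step 2. Hence $g\le4^{1-i}g_G$ during the $i$th epoch of $G$. By (2.5) and Lemma 4,

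$$\|u\|_G\,\|v\|_G^*\ \ge\ \frac16\cdot4^{-i}\,\frac ps\,\omega_G\cdot\frac s{2000k}\ =\ \frac{10^5}{12000}\,4^{-i}g_G\ \ge\ 2g .$$

Thus the oracle is well defined.

We claim that after each call

$$\langle w,y_0\rangle=1,\qquad f(x)\le1,\qquad f_*(w)=1-g. \tag{3.4}$$

The first equality holds because all vectors $v$, and all anchors $h$ after the first, are orthogonal to $y_0$.

In a block with an anchor, $x$ has $l_1$-norm one. In a block meeting one of the sets $E$, it has at most $s/p$ nonzero entries. By Lemma 4, each of them is at most $\frac ps\sum_{i\ge1}2^{-i}=\frac ps$ in absolute value. Elsewhere $x$ vanishes, so $f(x)\le1$.

Similarly, the entries of $w$ on $F\setminus I$ are at most $\omega_G$ in absolute value. So the $l_\infty$-norm of $w$ on a block with an anchor equals the weight of this anchor. On the other blocks $w$ vanishes. The weights add up to $1-g$, and (3.4) follows.

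When the method stops, Lemma 1 gives $1\le(1+\delta)(1-g)$, that is, $1+1/\delta\le1/g$. The gap was divided by $\theta$ at most $r$ times, and by four at most $r-1$ times. This proves the first bound in (3.3).

For the second bound, let the oracle treat every epoch as the first epoch of a new matrix. The count of free blocks above already allows $p+1$ blocks per epoch. Now Step 2 is never used, and Step 1 is used at most $2r-1$ times. $\square$

It remains to choose the parameters.

**Theorem 1** *Let $r\ge1$, $\delta\in(0,1]$, and $\Delta=(1+1/\delta)^{1/r}-1$. There is $s=s(n,r,\delta)\le n$ such that any deterministic method of type $(T,r)$ with accuracy $\delta$ for the norm $f_s$ satisfies*

$$T\ \ge\ c\,\min\left\{\frac nr,\ \sqrt{n\Delta}\right\},\qquad c=10^{-8}. \tag{3.5}$$

**Proof:**
Let $T$ be the integer part of the right-hand side. We find $s$ for which no method of type $(T,r)$ has accuracy $\delta$. A method making no calls cannot find a point of $L$, so we assume that $T\ge1$.

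Replacing $r$ by $\min\{r,T\}$ does not change the class of methods, and does not decrease $n/r$ or $\Delta$. Hence we may assume that

$$r\le T\le c\min\{n/r,\sqrt{n\Delta}\}.$$

Define

$$P=\min\left\{\frac n{1200\,rT},\ \sqrt{\frac n{12r}}\right\},\qquad p=\lfloor P\rfloor,\qquad s=p\left\lceil\frac{100T}p\right\rceil .$$

Since $n/r\ge T/c$, we have $P\ge1$ and $p\ge P/2$. Also, $6rps\le600rpT+6rp^2\le n$. Thus (3.1) holds.

From $\delta\le1$ we get $\Delta\ge2^{1/r}-1\ge\frac1{2r}$. Using this and $k\le2T/r$, we obtain

$$\theta-1\ \le\ 4\cdot10^5\max\left\{\frac{1200\,T^2}n,\ \frac{\sqrt{12}\,T}{\sqrt{rn}}\right\}\ \le\ 4\cdot10^5\max\{1200c^2,\sqrt{24}\,c\}\,\Delta\ \le\ \frac\Delta{16}.$$

If $\Delta\ge4$, then $4\theta\le1+\Delta$. If $\Delta<4$, then $\theta^2<1+\Delta$. In both cases the right-hand side of (3.3) is strictly less than $(1+\Delta)^r=1+1/\delta$. By Lemma 6, accuracy $\delta$ is impossible. $\square$

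Put $\Lambda=\ln(1+1/\delta)$. We always have $\Delta\ge\Lambda/r$, and for $r\le\Lambda$ we have $\Delta\ge(1-\frac1e)\delta^{-1/r}$. For $r=1$, $\Delta=1/\delta$. This gives the first three rows of the table in Section 1. The last row is the following statement.

**Corollary 1** *For any $\delta\in(0,1]$ there is $s$ such that every deterministic method of accuracy $\delta$ for $f_s$ needs at least $c\min\{\sqrt n,(n\Lambda)^{1/3}\}$ projections in the worst case, however many metrics it uses.*

**Proof:**
Let $T$ be the integer part of this bound. We may assume that $T\ge1$. Take $s=s(n,T,\delta)$. A method with at most $T$ calls has type $(T,T)$, so (3.5) gives $T\ge c\min\{n/T,\sqrt{n\Lambda/T}\}$. Hence $T\ge\min\{\sqrt{cn},(c^2n\Lambda)^{1/3}\}$, which contradicts the choice of $T$. $\square$

In [15, Section 3] the feasible set is a known hyperplane, and the work goes into products with the matrix defining the objective. Our bound has a counterpart in that format. With $b=\lceil n/s\rceil$, consider

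$$\min_x\{\phi_A(x):\ \langle d,x\rangle=1\},\qquad\phi_A(x)=\max\{f_s(Ax),\ |x|/\sqrt b\}, \tag{3.6}$$

where $A$ is an orthogonal projector. For $G=I/b$ and every $A$,

$$\|x\|_G\le\phi_A(x)\le\sqrt{2n}\,\|x\|_G.$$

So a rounding of radius $\sqrt{2n}$ is known in advance.

**Corollary 2** *Let $\delta\in(0,1]$ and $s=s(n,1,\delta)$. Any deterministic algorithm that solves (3.6) with relative accuracy $\delta$, and accesses $A$ only by matrix-vector products, needs at least $c\min\{n,\sqrt{n/\delta}\}-2$ products in the worst case.*

**Proof:**
Given $L$, compute $y=\pi_I(0)$ and put $d=y/|y|^2$. Let $A$ project onto the linear span of $L$. Then $Aq=\pi_I(q)-y+\langle d,q\rangle y$, so each product costs one projection.

Every $x\in L$ is feasible for (3.6), and $\phi_A(x)=f_s(x)$. Conversely, if $x$ is feasible for (3.6), then $Ax\in L$ and $f_s(Ax)\le\phi_A(x)$. Thus an algorithm with $T$ products yields a method of type $(T+2,1)$ and accuracy $\delta$ for $f_s$. Now apply Theorem 1. $\square$

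## 4 Methods with one metric

### 4.1 Lower bounds

A method of type $(T,1)$ fixes its matrix $G$ before it receives any answer. We can then spread the dual witness over many short blocks, which keeps the number $m$ in (1.2) small.

**Lemma 7** *Let a method of type $(T,1)$ with matrix $G$ have accuracy $\delta$ for a norm $f$. Let $E,F$ be disjoint index sets, each of size at least $100T$, and let $\alpha,\beta,\kappa>0$. Assume the following.*

*(a) There are subspaces $S_E\subseteq R^E$ and $S_F\subseteq R^F$, of dimensions at least $|E|/5$ and $|F|/5$, on which $\|u\|_G\|v\|_G^*\ge\kappa|u||v|$.*

*(b) There are vectors $x_0,w_0$ such that $\langle w_0,x_0\rangle=1$, the vector $x_0$ vanishes on $F$, and*

$$f(x_0+u)\le1\quad(u\in R^E,\ \|u\|_\infty\le\alpha),\qquad f_*(w_0+v)\le1\quad(v\in R^F,\ \|v\|_\infty\le\beta).$$

*Then*

$$\delta\ \ge\ \epsilon\stackrel{\rm def}{=}\frac{\kappa\alpha\beta\sqrt{|E|\,|F|}}{4000\,T}. \tag{4.1}$$

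**Proof:**
Start from $U=V=\{0\}$, $x=x_0$, $w=w_0$ and $y_0=(1+\epsilon)x_0$. The gap is $\epsilon$. At each call choose $d\in S_E\cap H$ and $d'\in S_F\cap GH$ by Lemma 4, with $k=T$. This is possible since $H$ has codimension at most $3T$. The vectors $u=\alpha d$ and $v=\beta d'$ satisfy (2.3), so Lemma 2 provides the answer.

At the end, $f(x)\le1$, $f_*(w)\le1$ and $\langle w,y_0\rangle=1+\epsilon$. Lemma 1 gives (4.1). $\square$

For $m\ge n$ and $\delta\in(0,1]$, denote

$$\Phi(n,m,\delta)=\min\left\{n,\ \Big(\frac n\delta\Big)^{1/2},\ \Big(\frac{n\ln(2m/n)}{\delta^2}\Big)^{1/3}\right\}.$$

**Theorem 2** *There is an absolute constant $c_0>0$ with the following property. For any $m\ge n$ and $\delta\in(0,1]$ there is a norm (1.2) such that every deterministic method of type $(T,1)$ and accuracy $\delta$ satisfies $T\ge c_0\Phi(n,m,\delta)$.*

**Proof:**
Let $T=\lfloor c_0\Phi\rfloor$, where $c_0\le1/3200$. As before, we may assume that $T\ge1$. Take $f=f_{\sigma+1}$ with

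$$\sigma=\min\{\lfloor\log_2(2m/n)\rfloor,\ 100T\}\ge1.$$

A block of length $t\le\sigma+1$ contributes $2^{t-1}\le t\,2^{\sigma-1}$ terms to (1.2). So there are at most $n2^{\sigma-1}\le m$ terms in all. The number $b$ of full blocks is at least $n/(4\sigma)$.

Suppose that a method of type $(T,1)$ has accuracy $\delta$. Apply Lemma 3 to its matrix, taking for $J_i$ the $i$th full block without its first index, and

$$j=\lceil100T/\sigma\rceil,\qquad p=\lceil b/2\rceil,\qquad l=\lceil100T/p\rceil .$$

These parameters are admissible. Indeed, $j\le200T/\sigma\le b/4$, which also gives $p\le b-j$. Further, $p\sigma\ge n/8\ge100T$, so $l\le\sigma$. Both $|E|=pl$ and $|F|=j\sigma$ are at least $100T$.

Let $x_0$ be the sum of the first coordinate vectors of the $j$ blocks that meet $F$, and let $w_0=x_0/j$. Lemma 7 applies with $\kappa=\frac16$, $\alpha=1/l$ and $\beta=1/j$. Since $l\le2\max\{1,100T/p\}$, we have $lj=O(\max\{T/\sigma,\,T^2/n\})$. Therefore

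$$\delta\ \ge\ \frac1{24000\,T}\sqrt{\frac{p\sigma}{lj}}\ \ge\ c_1\min\left\{\frac{\sqrt{n\sigma}}{T^{3/2}},\ \frac n{T^2}\right\}$$

with an absolute constant $c_1>0$.

If the minimum is attained at the second term, then $T\ge\sqrt{c_1n/\delta}$. If it is attained at the first term and $\sigma=100T$, then $T\ge10c_1\sqrt n/\delta\ge10c_1\sqrt{n/\delta}$. In the remaining case $\sigma\ge\frac12\ln(2m/n)$, and $T^3\ge c_1^2\,n\ln(2m/n)/(2\delta^2)$. For small $c_0$, each of these inequalities contradicts the choice of $T$. $\square$

With John's metric, the dependence on $\delta$ can be worse.

**Theorem 3** *Let $n=2\nu$, and let $f(x)=\max\{\|x'\|_\infty,\|x''\|_1\}$, where $x=(x',x'')\in R^\nu\times R^\nu$. Suppose that a deterministic method of accuracy $\delta$ makes at most $T$ projections, all in the metric of the maximal-volume ellipsoid inscribed in the unit ball of $f$. Then*

$$T\ge\min\left\{\frac{\nu-1}{100},\ \frac{\sqrt{\nu-1}}{4000\,\delta}\right\}.$$

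**Proof:**
This metric is $\|x\|_G^2=|x'|^2+\nu|x''|^2$. Indeed, in the variables $(x',\sqrt\nu\,x'')$ both the cube and the cross-polytope are in John's position, and their decompositions of the identity add up.

Assume that $100T\le\nu-1$. Let $E$ consist of the first $\nu$ indices, and $F$ of the last $\nu-1$. Let $x_0=w_0$ be the remaining coordinate vector. Lemma 7 applies with $S_E=R^E$, $S_F=R^F$, $\alpha=\beta=1$ and $\kappa=\nu^{-1/2}$. It gives $\delta\ge\sqrt{\nu-1}/(4000\,T)$. $\square$

### 4.2 Upper bounds

We now show that the bounds for one metric are nearly attained. The method below is economical only in projections, and its auxiliary computations can be expensive.

Choose coordinates in which $G=I$. Let $K$ and $C$ be the unit balls of $f$ and $f_*$, and put $\rho(x)=\pi_I(x)-x$. The map $\rho$ is affine and nonexpansive, and it vanishes exactly on $L$. Its linear part is symmetric, so

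$$\langle w,\rho(x)\rangle=\langle w,\rho(0)\rangle+\langle\rho(w)-\rho(0),x\rangle .$$

Hence, once $\rho(0)$ is known, a single projection determines this function of $x$.

Fix a level $\lambda>0$ and a tolerance $\epsilon>0$. The following test leaves the choice of points open.

> **Set** $X_0=\lambda K$, $Y_0=C$, and choose $x_0\in X_0$. **For $t\ge0$:**  (4.2)
>
> **1.** Put $Y_{t+1}=\{w\in Y_t:\ \langle w,\rho(x_t)\rangle\ge\epsilon\lambda\}$. If this set is empty, stop. Otherwise choose $w_{t+1}\in Y_{t+1}$.
>
> **2.** Put $X_{t+1}=\{x\in X_t:\ \langle w_{t+1},\rho(x)\rangle=0\}$. If this set is empty, stop. Otherwise choose $x_{t+1}\in X_{t+1}$.

**Lemma 8** *If (4.2) stops in Step 1, it yields $y\in L$ with $f(y)\le(1+\epsilon)\lambda$. If it stops in Step 2, then $f^*>\lambda$. If it generates $x_{N+1}$, then $N<n$ and*

$$N^2\epsilon\lambda\ \le\ \sum_{t=1}^N|x_{t+1}-x_t|\ \cdot\ \sum_{t=1}^N|w_{t+1}-w_t|. \tag{4.3}$$

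**Proof:**
If $Y_{t+1}$ is empty, the minimax theorem gives a convex combination $\bar x$ of $x_0,\dots,x_t$ with $f(\rho(\bar x))\le\epsilon\lambda$. Take $y=\bar x+\rho(\bar x)$. The second statement holds because every $X_t$ contains $L\cap\lambda K$.

The point $x_t$ violates the equation that defines $X_{t+1}$. So the dimension of $X_t$ drops at each iteration, and $N<n$. Finally, for $t\ge1$,

$$|w_{t+1}-w_t|\,|x_{t+1}-x_t|\ \ge\ \langle w_{t+1}-w_t,\ \rho(x_t)-\rho(x_{t+1})\rangle=\langle w_{t+1},\rho(x_t)\rangle\ge\epsilon\lambda .$$

Take square roots, add, and use the Cauchy–Schwarz inequality. $\square$

Thus we need short paths through nested convex sets. Let $\zeta$ be a standard Gaussian vector. For a centrally symmetric body $Z$, put

$$R(Z)=\max_{z\in Z}|z|,\qquad M(Z)=\big(\mathbb E\,\xi_Z^2(\zeta)\big)^{1/2}\ge R(Z).$$

The *Steiner point* of a nonempty compact convex set $Q$ is $\mathbb E[\xi_Q(\zeta)\zeta]=\mathbb E\,\nabla\xi_Q(\zeta)\in Q$. The second estimate below is a variant of a result of Bubeck, Klartag, Lee, Li and Sellke [2, Theorem 3.3].

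**Lemma 9** *Let $Z\supseteq Z_1\supseteq\dots\supseteq Z_{N+1}$ be nonempty compact convex sets, with $Z=-Z$. If $z_t$ is the point of $Z_t$ closest to the origin, then $\sum_{t=1}^N|z_{t+1}-z_t|\le R(Z)\sqrt N$. If $z_t$ is the Steiner point of $Z_t$, then this sum is $O(M(Z)\sqrt{\ln(2N)})$.*

**Proof:**
In the first case $|z_{t+1}-z_t|^2\le|z_{t+1}|^2-|z_t|^2$, and the claim follows by summation and the Cauchy–Schwarz inequality.

In the second case, let $e_t$ be a unit vector along $z_t-z_{t+1}$. The functions $D_t=\xi_{Z_t}-\xi_{Z_{t+1}}$ are nonnegative, and their sum is at most $2\xi_Z$. Therefore

$$\sum_{t=1}^N|z_t-z_{t+1}|=\mathbb E\sum_{t=1}^ND_t(\zeta)\langle\zeta,e_t\rangle\le2M(Z)\Big(\mathbb E\max_{t\le N}\langle\zeta,e_t\rangle^2\Big)^{1/2}.$$

The last expectation is $O(\ln(2N))$. $\square$

**Theorem 4** *For any norm $f$ and any $\delta\in(0,1]$, problem (1.1) can be solved by a deterministic method with a single metric $G$ and the following number of projections:*

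*(i) $O(\sqrt n/\delta)$, for any $G$ such that $\|x\|_G\le f(x)\le2\sqrt n\,\|x\|_G$ for all $x$;*

*(ii) $O\big((n\ln m\,\ln n/\delta^2)^{1/3}\big)$, for the same $G$, if $f$ has the form (1.2);*

*(iii) $O(\sqrt{n/\delta}\,\ln n)$, for a suitable $G$ depending only on $f$.*

**Proof:**
We first bound $N$ in a single test, using (4.3) and Lemma 9.

In case (i), $R(K)\le1$ and $R(C)\le2\sqrt n$. Choosing closest points in both steps, we get $N\le2\sqrt n/\epsilon$.

In case (ii), $|a_i|\le2\sqrt n$, so $M(C)=O(\sqrt{n\ln m})$. Choose closest points in $X_t$ and Steiner points in $Y_t$. Then $N^{3/2}\epsilon=O(\sqrt{n\ln m\ln n})$.

In case (iii) we use the theorem of Figiel, Tomczak-Jaegermann and Pisier (see [6] and [18, Chapters 2 and 3]): every norm on $R^n$ admits linear coordinates in which $M(K)M(C)=O(n\ln n)$. Choosing Steiner points in both steps, we get $N^2\epsilon=O(n\ln^2n)$.

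So a test takes $O(1+A\epsilon^{-\tau})$ projections, where $A\delta^{-\tau}$ is the claimed bound and $\tau\in\{1,\frac23,\frac12\}$.

It remains to search for the level. The point $y=\pi_I(0)$ satisfies $f(y)\le R(K)R(C)f^*$. Thus we start with a lower bound $\mu\le f^*$ and a feasible point of value at most $\mu e^{h}$, where $h=O(\ln n)$. Run (4.2) with $\lambda=\mu e^{h/3}$ and $\epsilon=e^{h/3}-1\ge h/3$. For either outcome, we can replace $h$ by $\frac23h$, updating $\mu$ or the feasible point.

We stop when $h\le\ln(1+\delta)$. The terms $A(h/3)^{-\tau}$ form a geometric progression with sum $O(A\delta^{-\tau})$. The number of tests is $O(\ln(n/\delta))$, which is also $O(A\delta^{-\tau})$. $\square$

Up to polylogarithmic factors in $m$, $n$ and $1/\delta$, the rate in (ii) is that of [9]. We need the exact power of $\ln m$ because $m$ may be exponentially large.

Note that $n+1$ projections determine $L$, and that $\ln m=O(\ln(2m/n)\ln n)$. Hence, by Theorems 2 and 4, the worst-case number of projections for deterministic one-metric methods on the class (1.2) lies between $\Omega(\Phi)$ and $O(\Phi\ln n)$. On the class of all norms, it is $\min\{n,\sqrt{n/\delta}\}$ up to a factor $O(\ln n)$ if the ellipsoid can be chosen freely. With John's ellipsoid it has order $\min\{n,\sqrt n/\delta\}$, by Theorems 3 and 4(i). (For odd $n$, add one coordinate to $x'$ in Theorem 3.)
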